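# A short proof of asymptotic normality for prediction model-based kernel density estimates with missing group membership

Claude

*Autonomous unpublished manuscript*

## Abstract

The density of an outcome in a subpopulation can be estimated by kernel smoothing even when some memberships are missing at random, by weighting subjects with predicted membership probabilities. He, Wang and Tang (2017) derived the limiting normal distributions of two such estimates at a fixed bandwidth. In this paper, we give one short proof for both. The estimation error is written exactly as a ratio whose numerator is insensitive, to first order, to the fitted parameter, and the limiting variance is read off without calculation. We assume a correct parametric prediction model and make explicit the regularity left implicit in the original: a consistent root, dominated difference quotients, finite second moments and a nonsingular information matrix. Examples show that neither consistency nor domination can simply be dropped. Under further local conditions and for square integrable kernels, we also obtain the pointwise asymptotic bias, variance and normality as the bandwidth shrinks.

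**Keywords:** asymptotic normality; kernel density estimate; mean score method; missing at random; Neyman orthogonality; prediction model

## 1 Introduction

Kernel smoothing is a standard way to describe the distribution of a continuous outcome (Parzen, 1962). In medical studies the distribution of interest is often that of the diseased subjects, while the diagnosis is verified for only part of the sample. If verification depends on the outcome or on related covariates, smoothing the verified cases alone is in general biased.

When membership is missing at random (MAR), Tang et al. (2012) corrected the bias by inverse probability weighting. He et al. (2017) instead modeled the probability of disease. Their mean score (MS) estimate follows Pepe et al. (1994) and uses the fitted probability for unverified subjects. Their BG estimate follows Begg and Greenes (1983) and uses it for everyone. Their main result, Theorem 3, gives the limiting distributions of both estimates at a fixed bandwidth when the prediction model is fitted by estimating equations. Nielsen (2023) later compared several imputation estimates and gave variance expressions with terms of orders $1/(nh)$ and $1/n$.

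The original proof and the general proofs for two-step estimates all compute the first order effect of fitting the model, and then combine it with the sampling error. This computation can be avoided. The estimating function sums to zero at the fitted parameter, so any multiple of it can be added to the numerator of the estimate. For the right multiple, the first order effect vanishes, and each summand becomes the very random variable whose variance appears in the theorem. The device is the orthogonalization of Neyman (1959); see also Chernozhukov et al. (2022). It usually serves to construct new procedures, whereas here it rewrites an existing one.

In this paper, we prove the theorem in this way, for the general prediction models and estimating equations of He et al. (2017), under the regularity conditions (C1)–(C3) below. Section 2 sets up the notation and reviews the existing proofs. Section 3 gives the identity and the main theorem, and Section 4 treats small bandwidths. Section 5 examines the conditions through examples, and Section 6 compares the proofs.

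## 2 Existing Methods

Let $(\mathbf x_i,T_i,D_i,R_i)$, $i=1,\dots,n$, be independent and identically distributed. The covariates $\mathbf x_i$ and the outcome $T_i$ are always observed. The disease indicator $D_i$ is observed when $R_i=1$ and missing when $R_i=0$. Put
$$p=\Pr(D_i=1)>0,\qquad d_i=\Pr(D_i=1\mid \mathbf x_i,T_i),\qquad \pi_i=\Pr(R_i=1\mid \mathbf x_i,T_i).$$
Let $f$ be the density of $T_i$ given $D_i=1$, and $f_T$ its density in the whole population. Writing $R(u)=\int u^2$, He et al. (2017) assume
$$R(f'')<\infty, \tag{2.1}$$
$$K \text{ is a symmetric density with } \mu_2(K)=\int z^2K(z)\,dz<\infty, \tag{2.2}$$
$$R_i\perp D_i\mid(\mathbf x_i,T_i). \tag{2.3}$$

The prediction model $g_i(b)=g(\mathbf x_i,T_i;b)\in[0,1]$ has a finite-dimensional parameter $b$, and $d_i=g_i(\beta)$ at the true value $\beta$, an interior point. The estimate $\hat\beta$ solves
$$\frac1n\sum_{i=1}^n\Psi_i(b)=0,\qquad \Psi_i(b)=R_i\,\frac{\partial g_i(b)}{\partial b}\,V_i(b)^{-1}\{D_i-g_i(b)\}, \tag{2.4}$$
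where $V_i(b)$ is any nonvanishing function of $(\mathbf x_i,T_i,b)$. The two methods differ only in their weights:
$$w_i(b)=R_iD_i+(1-R_i)g_i(b)\quad\text{(MS)},\qquad w_i(b)=g_i(b)\quad\text{(BG)}.$$
For a point $t$ and a bandwidth $h$, let $K_i=h^{-1}K((t-T_i)/h)$ and $f_h=E(K_i\mid D_i=1)$. The estimates of $f(t)$ with fitted and with known probabilities are
$$\hat f=\frac{\sum_i w_i(\hat\beta)K_i}{\sum_i w_i(\hat\beta)},\qquad \tilde f=\frac{\sum_i w_i(\beta)K_i}{\sum_i w_i(\beta)}. \tag{2.5}$$
They may be defined arbitrarily if a denominator vanishes or (2.4) has no root.

Throughout, a bar denotes the average over $i$, an omitted argument means $b=\beta$, and a dot denotes $\partial/\partial b^{T}$ at $\beta$. We write $|\cdot|$ for Euclidean and operator norms. All functions are jointly Borel in the data and $b$, and the probability space is complete, so suprema over $b$ are measurable.

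Three routes to the limit of $\hat f$ are available.

1. He et al. (2017) first treat $\tilde f$. They then split $\hat f-\tilde f$ into a numerator term and a denominator term, insert a linear expansion of $\hat\beta$ in each, and recombine four terms.
2. One may stack (2.4) with equations for the target and apply the normality theorem for estimating equations to the whole system. The variance is then extracted by a partitioned inverse or the delta method (Newey and McFadden, 1994, Section 6). This is the usual route in work on verification bias (Alonzo et al., 2003; To Duc et al., 2016).
3. One may prove a linear expansion of $\hat\beta$ from (2.4) alone and substitute it in a mean value expansion of the second step (Newey and McFadden, 1994, Section 6).

## 3 Method Based on an Exact Identity

Call a function $G_i(b)$ of the $i$th observation *regular* if it is almost surely differentiable at $\beta$ and, for all $b$ in a fixed neighborhood of $\beta$,
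$$|G_i(b)-G_i|\le L_i|b-\beta|, \tag{3.1}$$
where $L_i$ is an integrable function of that observation. Linear combinations of regular functions are regular. We use the following conditions.

- **(C1)** $\hat\beta$ solves (2.4) with probability tending to one, and $\hat\beta\to\beta$ in probability.
- **(C2)** $w_i(b)$, $w_i(b)K_i$ and $\Psi_i(b)$ are regular.
- **(C3)** $w_iK_i$ and $\Psi_i$ have finite second moments, and $\mathbf I=-E\dot\Psi_i$ is nonsingular.

He et al. (2017) do not list these conditions. However, (C3) gives meaning to their variance formula, and (C1) and (C2) justify the Taylor expansions that they take for granted. Their statement is false if either (C1) or the bound in (C2) is just omitted (Section 5). Condition (C2) follows from the customary assumption of continuous derivatives with integrable envelopes near $\beta$.

Let $\mathbf c=E(K_i\dot w_i)$, $\mathbf d=E\dot w_i$ and $\lambda=(\mathbf c-f_h\mathbf d)\mathbf I^{-1}$. Define the scalar function
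$$\phi_i(b)=w_i(b)(K_i-f_h)+\lambda\Psi_i(b). \tag{3.2}$$
Its first term is the usual centering of a ratio estimate (Cochran, 1977). Its second term averages to zero at any root of (2.4). Directly from the definitions,
$$\hat f-f_h=\frac{\bar\phi(\hat\beta)}{\bar w(\hat\beta)},\qquad E\dot\phi_i=\mathbf c-f_h\mathbf d-\lambda\mathbf I=0. \tag{3.3}$$
The second equality allows $\hat\beta$ to be replaced by $\beta$ in the first, which gives the main theorem.

**Theorem 1** *Fix $t$ and $h$, take either the MS or the BG weights, and assume (2.2) and (2.3).*

*(a) If $d_i=g_i(\beta)$ and (C1)–(C3) hold, then $\sqrt n(\hat f-f_h)\to N(0,\sigma^2(h))$ in distribution, where*
$$\sigma^2(h)=\frac1{p^2}\operatorname{Var}\left\{w_i(K_i-f_h)+(\mathbf c-f_h\mathbf d)\mathbf I^{-1}\Psi_i\right\}. \tag{3.4}$$

*(b) If $E(w_iK_i)^2<\infty$, then $\sqrt n(\tilde f-f_h)\to N(0,\tilde\sigma^2(h))$ in distribution, where $\tilde\sigma^2(h)=p^{-2}\operatorname{Var}\{w_i(K_i-f_h)\}$. For the BG weights, this part does not need (2.3).*

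The Appendix contains the proof. Since $\dot w_i=(1-R_i)\dot g_i$ for MS and $\dot w_i=\dot g_i$ for BG, (3.4) gives the variances $\sigma_3^2(h)$ and $\sigma_4^2(h)$ of He et al. (2017). Thus part (a) covers both halves of their Theorem 3, and part (b) covers both halves of their Theorem 1. We need neither (2.1) nor a lower bound on $\pi_i$, and the kernel and the covariates may be unbounded.

## 4 Small Bandwidths

As in the proofs of He et al. (2017), the asymptotic bias and variance mean $f_h-f(t)$ and $\sigma^2(h)/n$. They describe the normal approximation, and we make no claim about finite sample moments. Let $q(s)=f_T(s)E(w_i^2\mid T_i=s)$. For MS, $w_i^2=R_iD_i+(1-R_i)d_i^2$, so under (2.3)
$$q(s)=\begin{cases}f_T(s)\,E\{d_i^2+\pi_i(d_i-d_i^2)\mid T_i=s\}&\text{(MS)},\\[2pt] f_T(s)\,E(d_i^2\mid T_i=s)&\text{(BG)}.\end{cases}$$
With $L_i$ the bound (3.1) for $w_i(b)$, we use the local condition
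$$\sqrt h\,E(L_iK_i)\to0\quad\text{as } h\to0. \tag{4.1}$$
It holds, for instance, when $f_T(s)E(L_i\mid T_i=s)$ is bounded.

**Theorem 2** *Assume (2.1), (4.1), and the conditions of Theorem 1(a) for all small $h$. Suppose that $R(K)<\infty$, that $f''(t)$ exists, and that $q$ is continuous at $t$. As $h\to0$ and $nh\to\infty$:*

*(a) the asymptotic bias and variance are*
$$f_h-f(t)=\tfrac12h^2\mu_2(K)f''(t)+o(h^2),\qquad \frac{\sigma^2(h)}{n}=\frac{R(K)q(t)}{np^2h}+o\Big(\frac1{nh}\Big);$$

*(b) $\sqrt{nh}\,(\hat f-f_h)\to N\big(0,R(K)q(t)/p^2\big)$ in distribution.*

*The same conclusions hold for $\tilde f$ and $\tilde\sigma^2(h)$ without (C1)–(C3) and (4.1), and in the BG case without (2.3).*

This is also proved in the Appendix. Part (a) gives the formulas of Theorems 2 and 4 of He et al. (2017). It uses (4.1) only through $\mathbf c=o(h^{-1/2})$, which justifies discarding the terms in $\mathbf c$, as they do. Part (b) shows that the normal approximation remains valid when $h$ varies with $n$, which does not follow from a limit theorem at fixed $h$.

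## 5 Examples

Consider first logistic regression, with the intercept and $T_i$ included in $\mathbf x_i$, so that $\Psi_i(b)=R_i\{D_i-g_i(b)\}\mathbf x_i$. Suppose that $K$ is bounded, $E|\mathbf x_i|^2<\infty$, and $\mathbf I=E\{R_id_i(1-d_i)\mathbf x_i\mathbf x_i^T\}$ is nonsingular. Then (C3) holds, and (C2) holds with the bounds $|\mathbf x_i|$, $K_i|\mathbf x_i|$ and $|\mathbf x_i|^2$. Condition (C1) is the usual consistency of the maximum likelihood estimate.

In the two counterexamples below, $T_i\sim N(0,1)$, $D_i\sim\text{Bernoulli}(1/2)$ and $x_i\sim U(0,1)$ are independent. We take $K$ to be the standard normal density, $t=h=1$, $V_i=1$ and $\beta=0$. In both, (2.1)–(2.3) and (C3) hold and the model is correct. Put $J_i=1\{T_i>0\}$. By symmetry,
$$\gamma:=E\{J_i(K_i-f_h)\}=\tfrac12E\big[J_i\{K(1-T_i)-K(1+T_i)\}\big]>0.$$

*An inconsistent root.* Let $R_i=1$ and $g_i(b)=\frac12+\frac14J_i\sin b$. Then (C2) holds, but $\hat\beta=\pi/2$ always solves (2.4). With this root, the BG estimate satisfies $\hat f-f_h\to(\gamma/4)/(5/8)\ne0$ almost surely.

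*No integrable bound.* Let $R_i=1-J_i$ and, for $|b|<1/2$,
$$g_i(b)=\tfrac12+(1-J_i)b+J_i\chi_i(b),\qquad \chi_i(b)=\frac{b^2}{4(b^2+x_i^2)}.$$
This model is analytic in $b$, and $\Psi_i(b)=R_i(D_i-\frac12-b)$. Hence $\hat\beta$ is the mean of $D_i-\frac12$ over the verified subjects, and (C1) holds.

Given all the $(T_i,D_i)$, the variables $\chi_i(\hat\beta)$ are independent, with mean $\frac14|\hat\beta|\arctan(1/|\hat\beta|)$ and variance at most that mean. For the MS weights, Chebyshev's inequality therefore gives $\bar w(\hat\beta)=\frac12+o_p(1)$ and
$$\frac1n\sum_i\{w_i(\hat\beta)-w_i\}(K_i-f_h)=\frac{\pi\gamma}8|\hat\beta|+o_p(n^{-1/2}).$$
So $\sqrt n(\hat f-f_h)$ converges in distribution to $2N_1+(\pi\gamma/4)|N_2|$, where $(N_1,N_2)$ is centered normal and $\operatorname{Var}N_2=1/2$. This limit has a positive mean, and the conclusion of Theorem 1(a) fails.

## 6 Discussion

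The proof of Theorem 1 consists of the identity (3.3) and one elementary expansion. Unlike the original proof, it does not pass through $\tilde f$, expand a reciprocal, or recombine correlated terms. Unlike the stacked proof, it needs no normality theorem for estimating equations, no joint limit law and no partitioned inverse. Unlike the substitution proof, it uses only a bound on $|\hat\beta-\beta|$ in the second step and evaluates no Jacobian at an intermediate point. No random matrix is inverted. Neither a uniform law of large numbers nor an empirical process result is cited.

The ingredients are classical. The expansion (A.1) applies the dominated convergence argument of Newey and McFadden (1994, Lemma 4.3) to difference quotients. The bound (A.2) is the familiar rate step for estimating equations (van der Vaart, 1998, proof of Theorem 5.21), and the kernel calculations go back to Parzen (1962). Our contribution is to arrange these around (3.3). The saving is large relative to the original proof, and amounts to the steps just listed relative to the general two-step arguments.

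We have not treated nonparametric prediction models, integrated error, or the refinements of Nielsen (2023), whose derivations are outside this comparison.

## Appendix

This appendix proves the two theorems.

**Proof of Theorem 1.** By (2.3), $E(D_i\mid\mathbf x_i,T_i,R_i)=d_i$. Hence $E\Psi_i=0$ and $E(w_i\mid\mathbf x_i,T_i)=d_i$; for BG the latter holds by definition. It follows that $Ew_i=p$ and $E(w_iK_i)=E(D_iK_i)=pf_h$, so $E\phi_i=0$.

(a) Put $\Delta=\hat\beta-\beta$. Every regular $G_i$ satisfies
$$\bar G(\hat\beta)=\bar G+(E\dot G_i)\Delta+o_p(1)|\Delta|. \tag{A.1}$$
To see this, use (C1) to choose constants $\delta_n\to0$ with $\Pr(|\Delta|>\delta_n)\to0$, and let
$$\rho_{ni}=\sup_{0<|v|\le\delta_n}\frac{|G_i(\beta+v)-G_i-\dot G_iv|}{|v|}.$$
Then $\rho_{ni}\to0$ almost surely, $|\dot G_i|\le L_i$, and $\rho_{ni}\le2L_i$ for large $n$. So $E\rho_{ni}\to0$ by dominated convergence. When $|\Delta|\le\delta_n$, the error in (A.1) is at most
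$$\Big\{\frac1n\sum_i\rho_{ni}+\Big|\frac1n\sum_i\dot G_i-E\dot G_i\Big|\Big\}|\Delta|.$$
The factor in braces is $o_p(1)$ by Markov's inequality and the law of large numbers, which proves (A.1).

Take $G=\Psi$. Since $\bar\Psi(\hat\beta)=0$ with probability tending to one, we get $|\Delta|\le|\mathbf I^{-1}\bar\Psi|+o_p(1)|\Delta|$. Thus $|\Delta|\le2|\mathbf I^{-1}\bar\Psi|$ with probability tending to one. As $E|\bar\Psi|^2=E|\Psi_i|^2/n$,
$$|\Delta|=O_p(n^{-1/2}). \tag{A.2}$$
Now take $G=\phi$, for which $E\dot\phi_i=0$, and $G=w$. The identity (3.3) becomes
$$\sqrt n(\hat f-f_h)=\frac{\sqrt n\,\bar\phi+o_p(1)}{p+o_p(1)}.$$
The $\phi_i$ are independent, identically distributed, centered and square integrable. The central limit theorem and Slutsky's theorem give the limit $N(0,\operatorname{Var}(\phi_i)/p^2)$, which is (3.4).

(b) Here $\tilde f-f_h=n^{-1}\sum_iw_i(K_i-f_h)/\bar w$ with centered summands, and the same two theorems apply directly. ∎

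**Proof of Theorem 2.** For $0\le v\le1$, Taylor's formula and the Cauchy–Schwarz inequality give
$$|f(s+v)+f(s-v)-2f(s)|=\Big|\int_{-v}^{v}(v-|y|)f''(s+y)\,dy\Big|\le R(f'')^{1/2}.$$
Integrating over $v\in[0,1]$ shows that $f\le M:=\{1+R(f'')^{1/2}\}/2$. Hence $f_h\le M$. Since $w_i^2\le w_i$ and $E(w_i\mid T_i)=E(D_i\mid T_i)$, we also have $q\le pf\le M$ almost everywhere.

(a) The quotient $Q(v)=\{f(t+v)+f(t-v)-2f(t)\}/v^2$ tends to $f''(t)$ as $v\to0$. As $f$ is bounded, $Q$ is bounded. By the symmetry of $K$ and dominated convergence,
$$\frac{f_h-f(t)}{h^2}=\frac12\int z^2K(z)Q(hz)\,dz\to\frac12\mu_2(K)f''(t).$$
Next let $Y_i=\sqrt h\,w_iK_i$. Again by dominated convergence,
$$EY_i^2=\int K(z)^2q(t-hz)\,dz\to R(K)q(t). \tag{A.3}$$
By (4.1), $|\mathbf c|\le E(L_iK_i)=o(h^{-1/2})$, so $\sqrt h\,|\lambda|\to0$. In the $L^2$ norm,
$$\|\sqrt h\,\phi_i-Y_i\|_2\le\sqrt h\,\big(M+|\lambda|\,\|\Psi_i\|_2\big)\to0.$$
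Therefore $hp^2\sigma^2(h)=\|\sqrt h\,\phi_i\|_2^2\to R(K)q(t)$.

(b) The bound (A.2) and the limit $\bar w(\hat\beta)=p+o_p(1)$ do not involve $h$. In
$$\sqrt{nh}\,(\hat f-f_h)\,\bar w(\hat\beta)=\sqrt{h/n}\,\sum_iw_i(\hat\beta)(K_i-f_h),$$
replace $\hat\beta$ by $\beta$ on the right. With probability tending to one, the change is at most
$$\sqrt n\,|\Delta|\cdot\frac{\sqrt h}{n}\sum_iL_i(K_i+M),$$
which is $o_p(1)$ by (A.2), (4.1) and Markov's inequality. Since $EY_i=\sqrt h\,pf_h$, what remains equals
$$n^{-1/2}\sum_i(Y_i-EY_i)-\sqrt h\,f_h\sqrt n(\bar w-p).$$
The last term is $o_p(1)$. By (A.3), $\operatorname{Var}Y_i\to R(K)q(t)$. Moreover, for every $\varepsilon>0$,
$$E\big[Y_i^2\,1\{Y_i>\varepsilon\sqrt n\}\big]\le M\int K(z)^2\,1\{K(z)>\varepsilon\sqrt{nh}\}\,dz\to0.$$
These two limits are the hypotheses of the Lindeberg–Feller theorem for rows of independent, identically distributed variables (van der Vaart, 1998, Proposition 2.27). It gives $n^{-1/2}\sum_i(Y_i-EY_i)\to N(0,R(K)q(t))$, and Slutsky's theorem yields (b).

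For $\tilde f$, put $\hat\beta=\beta$ and omit the term $\lambda\Psi_i$ throughout. ∎
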